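# Stationary Points of Sub-Additive Merit Functions on Convex Cones, without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Migot, Abdallah and Haddou reformulate the non-linear complementarity problem through a sub-additive merit function generated by a concave function $\theta$. They ask whether strict complementarity is needed for KKT points to be solutions. We prove that, for every strictly concave $C^1$ generator, a KKT point with a row sufficient Jacobian is a solution, and that no larger class of matrices has this property. We then extend the merit function and the theorem to arbitrary closed convex cones, for $C^2$ generators satisfying an explicit inequality. This inequality holds when $\theta'$ is convex, and it is necessary on self-dual blocks of dimension at least two. For a second extension, defined by the trace on a symmetric cone, we determine all generators for which the theorem holds. It holds on all symmetric cones exactly when $-\theta'$ is operator convex. We also give consequences for the cluster points of the DC Algorithm.

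**Keywords:** complementarity problem - merit function - row sufficiency - operator convexity - difference of convex

**AMS Subject Classification:** 90C33 – 90C26 – 47A63

## 1 Introduction

Let $V=V_1\times\dots\times V_m$ be a Euclidean space, let $K=K_1\times\dots\times K_m$ be a product of closed convex cones with dual $K^*$, and let $F:V\to V$ be continuously differentiable. The complementarity problem asks for a point $x$ such that

$$x\in K,\qquad F(x)\in K^*,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

When every block $K_i$ is the half-line $\mathbb R_+\subset\mathbb R$, this is the non-linear complementarity problem (NCP). Other blocks give mixed, second-order cone, semidefinite and copositive problems. We refer to [9] for the general theory.

A merit function $\Theta$ is non-negative on $K\times K^*$ and vanishes exactly at orthogonal pairs. It turns (1) into the program

$$\min\ \Psi(x):=\Theta(x,F(x))\quad\text{s.t.}\quad x\in\mathcal F:=\{x\in K\mid F(x)\in K^*\}. \tag{P}$$

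This program is usually non-convex, so one wants to know when its KKT points solve (1).

For the NCP, Migot, Abdallah and Haddou [16] take $\Theta(x,y)=\sum_i[\theta(x_i)+\theta(y_i)-\theta(x_i+y_i)]$ with $\theta$ concave. Their main theorem [16, Theorem 3.1] states that strictly complementary KKT points are solutions when $F$ is a P function and (1) is solvable. They leave open the removal of strict complementarity. Their proof uses the stronger hypothesis that the Jacobian is a P matrix, and Example 3.1 below shows that the statement fails for general P functions.

The closest earlier result is due to Cottle, Pang and Venkateswaran [8]. For $F(x)=Mx+q$ and the bilinear function $\Theta(x,y)=x^Ty$, all KKT points are solutions for all $q$ exactly when $M$ is row sufficient. Versions for Jordan algebras and Lorentz cones [15, 18] keep the bilinear function and use an operator commutativity condition. Sign conditions on the partial gradients of a merit function are also a classical tool for unconstrained reformulations [9, 12, 22]. Some of these reformulations, such as that of Fischer and Burmeister, tolerate $P_0$ Jacobians [9]. Theorem 3.2 shows that the program of [16] does not.

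We prove the following results for strictly concave $C^1$ generators $\theta$.

1. For the NCP, a KKT point with a row sufficient Jacobian is a solution. Neither strict complementarity nor solvability is assumed, and the matrix class is exact for each $\theta$.
2. The merit function has an extension to arbitrary closed convex cones. The same conclusion holds for it, with no commutativity condition, if $\theta$ is $C^2$ and $\theta'$ is convex. This covers the differentiable examples of [16]. On self-dual blocks we find the exact condition on $C^2$ generators.
3. On a symmetric cone one may instead replace the sum by a trace. The conclusion then holds exactly when certain Loewner matrices of $-\theta'$ are conditionally negative definite. Otherwise, some affine problem with a symmetric positive definite linear part has a local minimizer that is not a solution.

Section 2 defines the merit function. Section 3 proves the first two results, and Section 4 proves the third. Section 5 applies them to the difference of convex (DC) algorithm.

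## 2 A Sub-Additive Merit Function on Convex Cones

A *generator* is a strictly concave $C^1$ function $\theta$ on $[0,\infty)$ with $\theta(0)=0$, extended linearly to negative arguments. Strict concavity is also used, implicitly, in [16, Lemma 2.1]. We do not require $\theta$ to be monotone or bounded. Put

$$f:=\theta'(0)-\theta',\qquad \phi(a,b):=\theta(a)+\theta(b)-\theta(a+b).$$

Then $f$ is continuous and strictly increasing on $[0,\infty)$, and $f(0)=0$. The partial derivatives of $\phi$ are

$$\phi_1(a,b)=f(a+b)-f(a),\qquad \phi_2(a,b)=f(a+b)-f(b). \tag{2}$$

Hence, on $\mathbb R^2_+$, both $\phi$ and $\phi_1\phi_2$ vanish when $ab=0$ and are positive otherwise. We write $f[s,t]=(f(t)-f(s))/(t-s)$, with $f[t,t]=f'(t)$ when this derivative exists.

Let $C$ be a closed convex cone, and let $\Pi$ denote Euclidean projection. For $x\in C$ and $y\in C^*$, set $\tilde x=\Pi_{C^*}x$ and $\tilde y=\Pi_Cy$. Moreau's decomposition gives $\tilde x-x\in C$ and $\tilde y-y\in C^*$, and these vectors are orthogonal to $\tilde x$ and $\tilde y$ respectively. Therefore

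$$\langle x,\tilde x\rangle=\|\tilde x\|^2,\qquad \langle y,\tilde y\rangle=\|\tilde y\|^2,\qquad 0\le\langle x,y\rangle\le\langle\tilde x,\tilde y\rangle. \tag{3}$$

In particular, there are unique numbers $a\ge b\ge0$ with

$$ab=\langle x,y\rangle,\qquad a^2+b^2=\|\tilde x\|^2+\|\tilde y\|^2. \tag{4}$$

We define

$$\Theta_C(x,y):=\phi(a,b),\qquad \Theta(x,y):=\sum_{i=1}^m\Theta_{K_i}(x_i,y_i). \tag{5}$$

By (4), $\Theta$ is a merit function. If $C$ is self-dual, then $a,b=\frac12(\|x+y\|\pm\|x-y\|)$. If $C=\mathbb R_+$, then $\Theta_C=\phi$, with gradient (2), so (5) is the function of [16] in the case of the NCP.

Whenever (5) is used with a block other than $\mathbb R_+$, we assume that $\theta$ is $C^2$ on $[0,\infty)$. Gradients then refer to the extension in the following lemma.

**Lemma 2.1.** *Let $\theta$ be a $C^2$ generator. Then $\Theta_C$ has a $C^1$ extension to the whole space such that, on $C\times C^*$,*

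$$\nabla_x\Theta_C=\alpha y+\beta\tilde x,\qquad \nabla_y\Theta_C=\alpha x+\beta\tilde y,$$

*where*

$$\beta=\frac{b}{a+b}\big(f[a,a+b]-f[b,a]\big),\qquad \alpha=\beta+f[b,a], \tag{6}$$

*with $\beta=0$ if $a=b=0$. Moreover,*

$$\phi_1(a,b)=\alpha b+\beta a,\qquad \phi_2(a,b)=\alpha a+\beta b. \tag{7}$$

*Proof.* The map $(a,b)\mapsto(ab,(a^2+b^2)/2)$ is a homeomorphism from $\{a\ge b\ge0\}$ onto $W=\{(s,t)\mid 0\le s\le t\}$, and a diffeomorphism between the interiors. Define $\chi$ on $W$ by $\chi(ab,(a^2+b^2)/2)=\phi(a,b)$.

In the interior, the partial derivatives $\alpha,\beta$ of $\chi$ satisfy (7) by the chain rule. Solving this system with (2) gives (6). Since $f$ is $C^1$, the expressions (6) are continuous on all of $W$, including the origin, where the bracket tends to zero. The set $W$ is a linear image of a quadrant, so $\chi$ extends by reflection to a $C^1$ function on $\mathbb R^2$.

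The required extension is $\chi\big(\langle x,y\rangle,\frac12\|\Pi_{C^*}x\|^2+\frac12\|\Pi_Cy\|^2\big)$, because the gradient of $\frac12\|\Pi_C\cdot\|^2$ is $\Pi_C$. □

The sign of $\beta$ leads to the condition

$$f[a,a+b]\le f[b,a]\qquad\text{for all }a>b>0. \tag{H}$$

It holds when $\theta'$ is convex. The examples of [16] that are differentiable at zero are, for $\nu>0$,

$$\frac{t}{t+\nu},\qquad 1-e^{-t/\nu},\qquad \frac{\log(1+t)}{\log(1+t+\nu)}.$$

All three satisfy (H), since $1-\theta$ is completely monotone. For the last one, $1-\theta$ is the product of the completely monotone functions $\int_0^\nu(1+t+s)^{-1}ds$ and $1/\log(1+t+\nu)$.

## 3 KKT Points of Row Sufficient Problems

### 3.1 Row Sufficient Maps

We use the definition of [8] block by block, in the manner of the Cartesian properties of [7].

**Definition 3.1.** *A linear map $J:V\to V$ is row sufficient if, whenever $\langle v_i,(J^Tv)_i\rangle\le0$ for all $i$, all these numbers are zero.*

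Every positive semidefinite map, symmetric or not, is row sufficient. This includes the Jacobians of all monotone functions. For the NCP, every P matrix is row sufficient as well.

Call $(x,y,\mu,\lambda)$ *admissible* if $x,\lambda\in K$, $y,\mu\in K^*$ and $\langle\mu,x\rangle=\langle\lambda,y\rangle=0$. These orthogonality relations then hold in each block. For an admissible quadruple, set

$$u=\nabla_x\Theta(x,y)-\mu,\qquad v=\nabla_y\Theta(x,y)-\lambda.$$

A point $x$ is a *KKT point* of (P) if there are $\mu,\lambda$ such that $(x,F(x),\mu,\lambda)$ is admissible and

$$u+F'(x)^Tv=0. \tag{8}$$

The next lemma isolates the classical sign argument of [8].

**Lemma 3.1.** *Let $\Theta$ be any $C^1$ merit function. Suppose that, for every admissible quadruple and every $i$,*

$$\langle u_i,v_i\rangle\ge0,\quad\text{with strict inequality if }\langle x_i,y_i\rangle>0. \tag{S}$$

*Then every KKT point $x$ at which $F'(x)$ is row sufficient solves (1).*

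*Proof.* By (8), $\langle v_i,(F'(x)^Tv)_i\rangle=-\langle u_i,v_i\rangle\le0$ for all $i$. Row sufficiency makes all these numbers zero. By (S), $\langle x_i,F_i(x)\rangle=0$ for all $i$. □

### 3.2 A Sufficient Optimality Condition

**Theorem 3.1.** *Let $K$ be a product of closed convex cones, let $\theta$ be a generator, and let $\Theta$ be given by (5). If some block differs from $\mathbb R_+$, assume that $\theta$ is $C^2$ and satisfies (H). Then every KKT point $x$ of (P) at which $F'(x)$ is row sufficient is a solution of (1).*

*Proof.* Fix an admissible quadruple and a block $C$, and omit the block index. By Lemma 3.1 and (4), it suffices to prove

$$\langle u,v\rangle\ge\phi_1(a,b)\,\phi_2(a,b). \tag{9}$$

Write $A=\nabla_x\Theta_C$ and $B=\nabla_y\Theta_C$, so that

$$\langle u,v\rangle=\langle A,B\rangle-\langle\mu,B\rangle-\langle\lambda,A\rangle+\langle\mu,\lambda\rangle. \tag{10}$$

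The last term is non-negative.

Suppose first that $C=\mathbb R_+$. By (2), $B=0$ if $x=0$, and $A=0$ if $y=0$. Hence $\mu B=\lambda A=0$. Since $\phi_1\phi_2$ is symmetric in its two arguments, (9) follows.

For any other block, (H) and continuity give $\beta\le0$. Since $\mu\in C^*$ is orthogonal to $x$, and $\tilde y\in C$, we have

$$\langle\mu,B\rangle=\beta\langle\mu,\tilde y\rangle\le0.$$

In the same way, $\langle\lambda,A\rangle=\beta\langle\lambda,\tilde x\rangle\le0$. Finally, (3), (4) and (7) yield

$$\begin{aligned}\langle A,B\rangle&=\alpha^2\langle x,y\rangle+\alpha\beta(\|\tilde x\|^2+\|\tilde y\|^2)+\beta^2\langle\tilde x,\tilde y\rangle\\&\ge(\alpha^2+\beta^2)ab+\alpha\beta(a^2+b^2)=\phi_1(a,b)\,\phi_2(a,b).\end{aligned}$$

This proves (9). □

For the NCP with P matrix Jacobians, this answers the question of [16].

### 3.3 Necessity of the Assumptions

**Theorem 3.2.** *Let $\theta$ be a generator and let $\Theta$ be given by (5).*

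*(i) Suppose that all blocks are $\mathbb R_+$ and that $M$ is not row sufficient. Then, for some $q$, problem (P) with $F(x)=Mx+q$ has a KKT point that does not solve (1).*

*(ii) Suppose that some block is self-dual of dimension at least two, and that $\theta$ is $C^2$ and violates (H). Then the same conclusion holds for some symmetric positive definite $M$ and some $q$.*

*Proof.* In both cases it suffices to find an admissible quadruple with $\langle x,y\rangle>0$ and $u+M^Tv=0$, and then to put $q=y-Mx$.

(i) There is a vector $v$ such that $u:=-M^Tv$ satisfies $u_iv_i\ge0$ for all $i$ and $u_jv_j>0$ for some $j$. After multiplying $v$ by a non-zero scalar, we may assume that $u_j,v_j>0$ and that all $|u_i|,|v_i|$ are less than $f(2)-f(1)$. We realize each pair $(u_i,v_i)$ separately, using (2). Multipliers that are not mentioned are zero.

- If $u_i,v_i\le0$, take $x_i=y_i=0$, $\mu_i=-u_i$ and $\lambda_i=-v_i$.
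- If $u_i>0=v_i$, take $x_i=0$ and $y_i=f^{-1}(u_i)$. The case $v_i>0=u_i$ is symmetric.
- If $u_i,v_i>0$, consider $f^{-1}(f(s)-u_i)+f^{-1}(f(s)-v_i)-s$. This expression is negative at $s=f^{-1}(\max(u_i,v_i))$ and positive at $s=2$. At a zero $s$ between these points, take $x_i=f^{-1}(f(s)-u_i)$ and $y_i=f^{-1}(f(s)-v_i)$. Both are positive and their sum is $s$.

The index $j$ falls in the last case, so $\langle x,y\rangle>0$.

(ii) Choose $a>b>0$ with $\beta>0$. In the self-dual block $C$, take a boundary point $p$ of norm one and a unit inward normal $p'$ at $p$. Then $p'\in C$ and $\langle p,p'\rangle=0$. Define $\rho>0$ and $\omega\in(0,\pi/2)$ by $\rho^2=(a^2+b^2)/2$ and $\rho^2\cos\omega=ab$. Set

$$x=\rho p,\qquad y=\rho(p\cos\omega+p'\sin\omega),\qquad\mu=tp',\qquad\lambda=0,$$

with zero components in the other blocks. Then (4) holds, and $\langle u,v\rangle=\phi_1\phi_2-t\beta\rho\sin\omega$ is negative for large $t$. The map

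$$M=I-\frac{vv^T}{\|v\|^2}+\frac{uu^T}{|\langle u,v\rangle|}$$

is symmetric positive definite and satisfies $Mv=-u$. □

The condition on the Jacobian cannot be replaced by the P function property, even under the other assumptions of [16, Theorem 3.1].

**Example 3.1.** Consider the NCP with $F(x)=\big((x_1-1)^3+x_2-1,\ x_2+1\big)$. This is a P function: use the second component for two points whose second coordinates differ, and the first component otherwise. The point $(2,0)$ solves (1).

At $\bar x=(1,1)$ we have $F(\bar x)=(0,2)$. Thus $\bar x$ is feasible, satisfies $\bar x+F(\bar x)>0$, and is not a solution. Here $F'(\bar x)^Tv=(0,v_1+v_2)$. For every generator, (8) holds with

$$\mu=0,\qquad\lambda=\big(\phi_2(1,0)+\phi_1(1,2)+\phi_2(1,2),\ 0\big).$$

## 4 The Trace Merit Function on Symmetric Cones

In this section, $V$ is a Euclidean Jordan algebra with unit $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The cone $K=K^*$ is its cone of squares, the blocks $V_i$ are its simple ideals, and $r$ is the largest rank of a block. Thus $r=1$ for the NCP and $r=2$ for Lorentz cones of dimension at least three. Scalar functions act on $V$ through the spectral decomposition. For a generator $\theta$, which need only be $C^1$, we study (P) with

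$$\Theta^{\rm tr}(x,y):=\operatorname{tr}\big[\theta(x)+\theta(y)-\theta(x+y)\big]. \tag{11}$$

### 4.1 Trace Inequalities

We use the following facts from [3, 10, 21].

- For $c,w\in K$, the equality $\langle c,w\rangle=0$ implies $c\circ w=0$.
- Every quadratic representation $P(z)$ maps $K$ into $K$. Inversion has derivative $-P(z^{-1})$, so it reverses the order on $\operatorname{int}K$.
- For a $C^1$ function $\psi$, the gradient of $\operatorname{tr}\psi(z)$ is $\psi'(z)$. At $z=\sum t_je_j$, the derivative of $z\mapsto\psi(z)$ multiplies the Peirce space $V_{jk}$ by $\psi[t_j,t_k]$.
- By the classification, a simple algebra of rank $r$ contains the real symmetric $r\times r$ matrices as a subalgebra with the same unit and trace.

In particular,

$$A:=\nabla_x\Theta^{\rm tr}=f(x+y)-f(x),\qquad B:=\nabla_y\Theta^{\rm tr}=f(x+y)-f(y).$$

Also, for every $z\in K$ there is $\delta>0$ such that

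$$f(z)-\delta z\in K. \tag{12}$$

For matrices, the next inequality is Rotfel'd's [20], and the reduction to positive parts can be found in [5]. We include a proof that covers all Euclidean Jordan algebras.

**Lemma 4.1.** *Let $x,y\in K$, and let $\psi$ be convex on $[0,\infty)$ with $\psi(0)=0$. Then $\operatorname{tr}\psi(x+y)\ge\operatorname{tr}\psi(x)+\operatorname{tr}\psi(y)$. Moreover, $\Theta^{\rm tr}$ is a merit function.*

*Proof.* Fix $t\ge0$. Let $c,d$ be the spectral idempotents of $x,y$ for the eigenvalues greater than $t$, and let $p$ be the support idempotent of $c+d$. Since $e-p$ is orthogonal to $c$ and $d$, we have $p-c,\ p-d\in K$. Order reversal gives

$$\log\frac{\det(e+Tc+Td)}{\det(e+Tc)}=\int_0^T\langle(e+Tc+sd)^{-1},d\rangle\,ds\le\log\det(e+Td).$$

Dividing by $\log T$ and letting $T\to\infty$ shows that $\operatorname{tr}p\le\operatorname{tr}c+\operatorname{tr}d$. Hence

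$$\operatorname{tr}(x+y-te)_+\ge\langle p,x+y-te\rangle\ge\langle c,x-te\rangle+\langle d,y-te\rangle.$$

Thus $\Delta(t):=\operatorname{tr}[(x+y-te)_+-(x-te)_+-(y-te)_+]\ge0$. On the finitely many eigenvalues involved, $\psi$ agrees with a linear function plus a non-negative combination of functions $(\cdot-t)_+$. This proves the inequality.

Finally, $\Theta^{\rm tr}(x,y)=\int_0^\infty\Delta\,df$ and $\langle x,y\rangle=\int_0^\infty\Delta\,dt$. Since $\Delta$ is continuous and $f$ is strictly increasing, the two integrals vanish together. □

A symmetric matrix $L$ is *conditionally negative definite* if $\xi^TL\xi\le0$ whenever $\sum\xi_j=0$. Consider the following two conditions.

**(L)** Either $r=1$, or $f$ is $C^1$ on $(0,\infty)$ and the Loewner matrix $(f[t_j,t_k])_{j,k=1}^r$ is conditionally negative definite for all $t_1,\dots,t_r>0$.

**(Z)** For all $y,c,w\in K$ with $\langle c,w\rangle=0$, one has $\langle c,f(y+w)-f(y)\rangle\le0$.

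Condition (Z) is a non-linear form of the Z-property of [13]. Linear maps that act diagonally on Peirce spaces, which appear in the next proof, are studied in [11].

**Lemma 4.2.** *Conditions (L) and (Z) are equivalent. For $r\ge2$, they imply that $f$ is convex and that $f'$ is concave on $(0,\infty)$.*

*Proof.* Both conditions hold if $r=1$, so let $r\ge2$.

Assume (Z), and suppose first that $f$ is smooth on $(0,\infty)$. In a subalgebra of real symmetric $r\times r$ matrices, take $y=\operatorname{diag}(t_j)$, $c=\mathbf 1\mathbf 1^T$ and $w=s\xi\xi^T$, where $\sum\xi_j=0$. Differentiating at $s=0$ gives $\sum f[t_j,t_k]\xi_j\xi_k\le0$. In particular,

$$f'(s)+f'(t)\le2f[s,t].$$

This forces $f'$ to be concave, since otherwise it would lie strictly below its chord on some interval. A non-negative concave function on $(0,\infty)$ is non-decreasing, so $f$ is convex.

For general $f$, let $f_n$ be an average of the translates $f(\cdot+s)$ against a smooth probability density supported in $(0,1/n)$. Each $f_n$ is increasing and satisfies (Z), so the preceding argument applies to it. Therefore $f$ is convex, and $f_n'\to f'$ on the dense set where $f$ is differentiable. Concave functions that converge on a dense subset of an open interval converge locally uniformly [19, Theorem 10.8]. Hence $f$ is $C^1$ on $(0,\infty)$, and the remaining conclusions pass to the limit.

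Conversely, assume (L). We may work in one block and, by continuity, take $y$ in the interior of the cone. Let $z=\sum t_je_j$ be an interior point and put $L_{jk}=f[t_j,t_k]$. By (L), the matrix $(L_{j1}+L_{1k}-L_{11}-L_{jk})_{j,k}$ is positive semidefinite. We can therefore write

$$L_{jk}=\tfrac12(d_j+d_k)-\sum_l b^l_jb^l_k.$$

With $d=\sum d_je_j$ and $b^l=\sum b^l_je_j$, this means that $Df(z)w=d\circ w-\sum_lP(b^l)w$. Since $c\circ w=0$, we obtain

$$\langle c,Df(z)w\rangle=-\sum_l\langle c,P(b^l)w\rangle\le0.$$

Integrating along $z=y+sw$, $0\le s\le1$, gives (Z). □

Condition (Z) controls the two mixed terms of (10). The key point is that it also controls $\langle A,B\rangle$, although $A$ and $B$ need not belong to $K$. The proof tests an inequality against spectral idempotents, as in the dominated majorization of [2].

**Lemma 4.3.** *Assume that (Z) holds and that $f$ is convex. Then $\langle A,B\rangle\ge\langle f(x),f(y)\rangle$ for all $x,y\in K$.*

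*Proof.* Put $E=f(x+y)-f(x)-f(y)$. For $t\ge0$, let $p_t$ be the spectral idempotent of $x$ for the eigenvalues greater than $t$. We claim that $\langle p_t,E\rangle\ge0$.

Let $w=(x-te)_+$ and $w'=(te-x)_+$. Then $x+w'=te+w$, $\langle p_t,w'\rangle=0$ and $\langle e-p_t,w\rangle=0$. Applying (Z) first to $(p_t,w')$ and then to $(e-p_t,w)$, we get

$$\begin{aligned}\langle p_t,f(x+y)\rangle&\ge\langle p_t,f(te+y+w)\rangle\\&\ge\langle p_t,f(te+y)\rangle+\operatorname{tr}[f(te+y+w)-f(te+y)].\end{aligned}$$

By Lemma 4.1 with $\psi(s)=f(t+s)-f(t)$, the trace is at least

$$\operatorname{tr}\psi(w)=\langle p_t,f(x)-f(t)e\rangle.$$

Since $f$ is convex and $f(0)=0$, we also have $f(te+y)-f(t)e-f(y)\in K$. The claim follows.

Now $f(x)=\int_0^\infty p_t\,df(t)$, so $\langle f(x),E\rangle\ge0$. By symmetry, $\langle f(y),E\rangle\ge0$. As $A=E+f(y)$ and $B=E+f(x)$, we conclude that $\langle A,B\rangle\ge\|E\|^2+\langle f(x),f(y)\rangle$. □

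### 4.2 Characterization of the Generators

**Theorem 4.1.** *Let $K$ be a symmetric cone and let $\theta$ be a generator. For problem (P) with the merit function (11), the following statements are equivalent.*

*(a) For every $C^1$ map $F$, every KKT point with a row sufficient Jacobian solves (1).*

*(b) For every $F(x)=Mx+q$ with $M$ symmetric positive definite, every local minimizer solves (1).*

*(c) Condition (L) holds.*

*Proof.* (c) ⇒ (a). For $r=1$, this is Theorem 3.1. For $r\ge2$, Lemma 4.2 gives (Z) and the convexity of $f$. In each block, (Z) yields $\langle\mu_i,B_i\rangle\le0$ and $\langle\lambda_i,A_i\rangle\le0$. By (10) and Lemma 4.3, applied in that block,

$$\langle u_i,v_i\rangle\ge\langle f(x_i),f(y_i)\rangle.$$

Together with (12), this gives (S), and Lemma 3.1 applies.

(a) ⇒ (b). If $\mu+M\lambda=0$ with $\mu,\lambda\in K$, then $\langle\lambda,M\lambda\rangle\le0$, so $\lambda=\mu=0$. By separation, there is $d\in\operatorname{int}K$ with $Md\in\operatorname{int}K$. A large multiple of $d$ is strictly feasible. Hence every local minimizer is a KKT point, and (a) applies.

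(b) ⇒ (c). Suppose that (L), and hence (Z), fails. We construct a local minimizer that is not a solution.

*Step 1: a model in two variables.* There are $y,c,w\in K$ with $\langle c,w\rangle=0$ and

$$\langle c,f(y+w)\rangle>\langle c,f(y)\rangle. \tag{13}$$

By the spectral decomposition of $c$, we may assume that $c$ is a primitive idempotent. Replace $y$ by $y+\delta e$ and $w$ by $w+\delta(e-c)$, with $\delta>0$ small enough to preserve (13). Then

$$y\in\operatorname{int}K,\qquad w+c\in\operatorname{int}K,\qquad K\cap w^\perp=\mathbb R_+c.$$

The set $S=\{s\le1\mid y+sw\in K\}$ is a compact interval $[s_0,1]$ with $s_0<0$. For $a\ge0$ and $s\in S$, put $G(a,s)=\Theta^{\rm tr}(ac,y+sw)$. Then $G(0,s)=0$ and

$$\partial_aG(a,s)=\langle c,f(ac+y+sw)\rangle-f(a).$$

Since $\langle c,y+sw\rangle=\langle c,y\rangle>0$, (12) shows that $\partial_aG(0,s)>0$ on $S$. By (13), $\partial_aG(0,1)>\partial_aG(0,0)$. We can therefore fix $a_0>0$ such that

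$$\partial_aG>0\ \text{ on }[0,2a_0]\times S,\qquad\gamma:=\min_{s\in S}G(a_0,s)<G(a_0,1). \tag{14}$$

*Step 2: the affine problems.* For $\epsilon>0$, define

$$\sigma_\epsilon(x)=\epsilon^{-2}\langle w-\epsilon c,\,x-a_0c\rangle,\qquad F_\epsilon(x)=y+\epsilon x+\sigma_\epsilon(x)(w-\epsilon c).$$

The linear part of $F_\epsilon$ is symmetric positive definite. Let

$$R_\epsilon=\{x\in K\mid F_\epsilon(x)\in K,\ \sigma_\epsilon(x)\le1,\ \langle c,x\rangle\le2a_0\}.$$

From $\epsilon^2\sigma_\epsilon(x)=\langle w,x\rangle-\epsilon(\langle c,x\rangle-a_0)$, we obtain on $R_\epsilon$

$$0\le\langle w,x\rangle\le\epsilon^2+\epsilon a_0,\qquad a_0-\epsilon\le\langle c,x\rangle\le2a_0. \tag{15}$$

Since $w+c\in\operatorname{int}K$, the sets $R_\epsilon$ are compact and uniformly bounded for $\epsilon\le1$. The values of $\sigma_\epsilon$ on them are uniformly bounded as well, because

$$0\le\langle w,F_\epsilon(x)\rangle=\langle w,y\rangle+\epsilon\langle w,x\rangle+\sigma_\epsilon(x)\|w\|^2.$$

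Fix $s\in(s_0,1]$. The point $x=(a_0-\epsilon s)c$ satisfies $\sigma_\epsilon(x)=s$, and $F_\epsilon(x)\to y+sw\in\operatorname{int}K$ as $\epsilon\to0$. So this point lies in $R_\epsilon$ for small $\epsilon$. Let $x_\epsilon$ minimize $\Theta^{\rm tr}(x,F_\epsilon(x))$ on $R_\epsilon$. Since $s$ was arbitrary,

$$\limsup_{\epsilon\to0}\Theta^{\rm tr}(x_\epsilon,F_\epsilon(x_\epsilon))\le\gamma. \tag{16}$$

*Step 3: passage to the limit.* By (15), along some sequence $\epsilon\to0$ we have $x_\epsilon\to ac$ with $a\in[a_0,2a_0]$, and $\sigma_\epsilon(x_\epsilon)\to s\le1$. Then $F_\epsilon(x_\epsilon)\to y+sw$, so $s\in S$. By (16),

$$G(a,s)\le\gamma\le G(a_0,s).$$

Now (14) forces $a=a_0$ and $s<1$. For small $\epsilon$ in the sequence, the constraints $\sigma_\epsilon\le1$ and $\langle c,x\rangle\le2a_0$ are therefore inactive at $x_\epsilon$. Thus $x_\epsilon$ is a local minimizer of (P) for $F_\epsilon$. It is not a solution, since $\langle x_\epsilon,F_\epsilon(x_\epsilon)\rangle\to a_0\langle c,y\rangle>0$. □

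**Corollary 4.1.** *Let $\theta$ be a generator.*

*(i) Statement (a) holds on all symmetric cones if and only if $-\theta'$ is operator convex on $(0,\infty)$.*

*(ii) If $r\ge2$ and $\theta(t)=-t^p$ with $p>1$, then (a) holds if and only if $2\le p\le3$.*

*(iii) If $r\ge2$ and $\theta$ is non-decreasing, then (a) and (b) fail.*

*Proof.* Operator convex functions are smooth. A non-negative $C^1$ function on $(0,\infty)$ is operator convex exactly when its Loewner matrices of all orders are conditionally negative definite. This is due to Bhatia and Sano [4] and to Uchiyama; we use the form in [14, Corollary 2.2]. It gives (i).

For (ii), the function $t^{p-2}$ is concave only if $2\le p\le3$, and in that range $t^{p-1}$ is operator convex.

For (iii), $f$ is strictly increasing and bounded above by $\theta'(0)$, so it is not convex. By Lemma 4.2, (L) fails. □

Thus, when $r\ge2$, the trace extension fails for each of the three generators listed in Section 2, whereas Theorem 3.1 applies to their extension (5).

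## 5 Consequences for the DC Algorithm

In each of the following settings, $\mathcal F$ is convex and $\Psi=g-h$, where $g,h$ are $C^1$ and convex on $\mathcal F$.

**(D1)** All blocks are $\mathbb R_+$, the components of $F$ are concave, and $\theta$ is non-decreasing. As in [16], take $g=-\sum\theta(x_i+F_i)$ and $h=-\sum[\theta(x_i)+\theta(F_i)]$.

**(D2)** $F$ is affine, all blocks are self-dual, and $\theta,\Theta$ are as in Theorem 3.1. Put $\eta(t)=\int_0^{|t|}f$ and $T(s,t)=\eta(\frac{s+t}2)+\eta(\frac{s-t}2)$. Then

$$\Theta_C(x,y)=\eta(\|x+y\|)-T(\|x+y\|,\|x-y\|).$$

The function $T$ is convex and even in each variable, hence non-decreasing in each variable on $\mathbb R^2_+$. So both terms are convex. Take $g=\sum\eta(\|x_i+F_i\|)$ and $h=g-\Psi$.

**(D3)** $F$ is affine, $K$ is symmetric, the merit function is (11), and (L) holds. Take $g=-\operatorname{tr}\theta(x+F)$ and $h=-\operatorname{tr}[\theta(x)+\theta(F)]$, which are convex by [3].

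From $x^0\in\mathcal F$, the DC Algorithm (DCA) [17] chooses $x^{k+1}$ as a minimizer of $g(x)-\langle\nabla h(x^k),x\rangle$ on $\mathcal F$. The next theorem is the counterpart of [16, Theorem 5.1] without strict complementarity. As there, the conclusion concerns cluster points, whose existence is not asserted.

**Theorem 5.1.** *Assume (D1), (D2) or (D3). Assume also that (P) is strictly feasible, or that $F$ is affine and $K$ is polyhedral. Let $\bar x$ be a cluster point of a DCA sequence.*

*(i) If $F'(\bar x)$ is row sufficient, then $\bar x$ solves (1).*

*(ii) In setting (D1), suppose that $F'(\bar x)$ is a P matrix, that $F'$ is locally Lipschitz, and that $\theta$ is $C^2$ with $\theta''<0$ on $[0,\infty)$. Then the whole sequence converges R-linearly to $\bar x$.*

For the NCP, strict feasibility is automatic when $F'(\bar x)$ is a P matrix, because there is then a vector $d>0$ with $F'(\bar x)d>0$ [6].

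*Proof.* (i) Put $D(x,z)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle$, which is non-negative on $\mathcal F\times\mathcal F$, and put $\Psi_k=\Psi(x^k)$. By the definition of DCA,

$$\Psi_{k+1}+D(x^{k+1},x^k)\le\Psi(x)+D(x,x^k)\qquad\text{for all }x\in\mathcal F. \tag{17}$$

Taking $x=x^k$ shows that $\Psi_k$ is non-increasing, so it tends to $\Psi(\bar x)$. Passing to the limit along a subsequence shows that $\bar x$ minimizes $\Psi+D(\cdot,\bar x)$ on $\mathcal F$. The gradient of this function at $\bar x$ is $\nabla\Psi(\bar x)$. By the constraint qualification, $\bar x$ is a KKT point of (P), and Theorem 3.1 or Theorem 4.1 applies.

(ii) By (i), $\Psi_k\to0$. Choose a closed ball $U$ of radius $2\delta$ about $\bar x$ and a number $\gamma>0$ such that $\max_iv_i(F'(x)^Tv)_i\ge\gamma\|v\|^2$ for all $x\in U$ and all $v$. On $U\cap\mathcal F$, the gradient of $h$ is Lipschitz and $D(x,z)\ge\kappa\|x-z\|^2$ for some $\kappa>0$.

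Suppose that $\|x^k-\bar x\|\le\delta$ and $\Psi_k<\kappa\delta^2$. Since $D(\cdot,x^k)$ is convex, (17) gives $\|x^{k+1}-x^k\|<\delta$, and then

$$\kappa\|x^{k+1}-x^k\|^2\le\Psi_k-\Psi_{k+1}. \tag{18}$$

The KKT conditions of the subproblem provide an admissible quadruple at $x^{k+1}$ with

$$u+F'(x^{k+1})^Tv=\rho:=\nabla h(x^k)-\nabla h(x^{k+1}).$$

By (9), $u_iv_i\ge0$ for all $i$. Hence $\gamma\|v\|^2\le\|v\|\|\rho\|$, and both $u$ and $v$ are $O(\|\rho\|)$. On a bounded interval we have $0<\ell\le f'\le L$ for suitable constants, so $\phi(a,b)\le Lab\le L\ell^{-2}\phi_1\phi_2$ for the arguments involved. Using (9) again, we obtain

$$\Psi_{k+1}\le L\ell^{-2}\langle u,v\rangle\le C\|x^{k+1}-x^k\|^2,$$

with $C$ independent of $k$. With (18), this gives $\Psi_{k+1}\le\tau\Psi_k$, where $\tau=C/(C+\kappa)<1$.

We finish with the usual capture argument, as in [1]. Choose $k$ such that

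$$\|x^k-\bar x\|+\frac{\sqrt{\Psi_k/\kappa}}{1-\sqrt\tau}<\delta.$$

By induction, all later iterates stay within $\delta$ of $\bar x$ and satisfy $\|x^{k+j+1}-x^{k+j}\|\le\tau^{j/2}\sqrt{\Psi_k/\kappa}$. The sequence therefore converges R-linearly, and its limit is $\bar x$. □

## 6 Conclusion

For the sub-additive reformulation of the NCP with a strictly concave generator, row sufficiency is the exact matrix condition under which KKT points are solutions, and strict complementarity is not needed. For $C^2$ generators satisfying (H), the merit function (5) carries the sufficiency of this condition to every closed convex cone. For the trace function on a symmetric cone, condition (L) separates the generators for which the theorem holds from those that produce spurious local minimizers on strongly monotone affine problems. We have not determined the largest admissible class of Jacobians for blocks of dimension greater than one.

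## References

[1] H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.

[2] K. M. R. Audenaert and J. S. Aujla. On norm sub-additivity and super-additivity inequalities for concave and convex functions. arXiv:1012.2254.

[3] M. Baes. Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. *Linear Algebra Appl.* 422, 2007.

[4] R. Bhatia and T. Sano. Loewner matrices and operator convexity. *Math. Ann.* 344, 2009.

[5] J.-C. Bourin. Convexity or concavity inequalities for Hermitian operators. arXiv:math/0604201.

[6] R. W. Cottle, J.-S. Pang and R. E. Stone. *The Linear Complementarity Problem.* SIAM, 2009.

[7] X. Chen and H. Qi. Cartesian P-property and its applications to the semidefinite linear complementarity problem. *Math. Program.* 106, 2006.

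[8] R. W. Cottle, J.-S. Pang and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra Appl.* 114/115, 1989.

[9] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, 2003.

[10] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[11] M. S. Gowda, J. Tao and R. Sznajder. Complementarity properties of Peirce-diagonalizable linear transformations on Euclidean Jordan algebras. *Optim. Methods Softw.* 27, 2012.

[12] C. Geiger and C. Kanzow. On the resolution of monotone complementarity problems. *Comput. Optim. Appl.* 5, 1996.

[13] M. S. Gowda and J. Tao. Z-transformations on proper and symmetric cones. *Math. Program.* 117, 2009.

[14] F. Hiai and T. Sano. Loewner matrices of matrix convex and monotone functions. *J. Math. Soc. Japan* 64, 2012. arXiv:1007.2478.

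[15] X.-H. Miao and Z.-H. Huang. The column-sufficiency and row-sufficiency of the linear transformation on Hilbert spaces. *J. Global Optim.* 49, 2011.

[16] T. Migot, L. Abdallah and M. Haddou. A sub-additive DC approach to the complementarity problem. Preprint, 2017. Statements and numbering refer to this version.

[17] T. Pham Dinh and H. A. Le Thi. Convex analysis approach to DC programming: theory, algorithms and applications. *Acta Math. Vietnam.* 22, 1997.

[18] L. Qin, L. Kong and J. Han. Sufficiency of linear transformations on Euclidean Jordan algebras. *Optim. Lett.* 3, 2009.

[19] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[20] S. Yu. Rotfel'd. The singular values of a sum of completely continuous operators. *Topics in Mathematical Physics* 3, 1969.

[21] D. Sun and J. Sun. Löwner's operator and spectral functions in Euclidean Jordan algebras. *Math. Oper. Res.* 33, 2008.

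[22] P. Tseng. Merit functions for semi-definite complementarity problems. *Math. Program.* 83, 1998.
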